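# Integer, Linear and Mixed Masters for Totally Unimodular Stochastic Programs

Claude

*Autonomous unpublished manuscript*

When the extensive form of a two-stage stochastic program is totally unimodular and its right-hand side is integral, the L-shaped method reaches the optimal value whether or not the master problem keeps its integrality restrictions. We ask how much this choice can change the number of iterations. For the single-cut method with all cuts retained, we show that the dependence can be prescribed at will. Suppose a Boolean circuit assigns a positive integer $F(\sigma)$ to each subset $\sigma$ of $\ell$ designated variables. We construct in polynomial time a totally unimodular program with simple recourse on which declaring $\sigma$ integer leads to exactly $F(\sigma)$ iterations, plus a fixed polynomial overhead. In particular, each of the integer and linear masters can need exponentially more iterations than the other, and a mixed master can beat both exponentially. No tie-breaking is involved. We also show that deciding which of the two pure masters needs fewer iterations is EXPTIME-complete. Our programs have bounded general-integer first-stage variables, and their data have polynomial encoding length but exponential magnitude.

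Key words: Stochastic Integer Programming; Total Unimodularity; L-shaped Method; Iteration Complexity

---

## 1. Introduction

Consider the following two-stage stochastic program with simple recourse:

$$\min\; c^Tx+\sum_{k=1}^K p^k (q^k)^T y^{k}_+ \tag{1}$$

subject to

$$Tx+y^k_+-y^k_-\ge h,\qquad y^k_+,\,y^k_-\ge 0,\qquad 1\le k\le K, \tag{2}$$

$$0\le x\le \bar x,\qquad x\in\mathbb Z^{n_1}. \tag{3}$$

Here $T$, $h$ and $\bar x$ are integral, $q^k\ge 0$, and $p^k$ is the probability of scenario $k$. The program is *totally unimodular* (TU) if the constraint matrix of (2)–(3) is TU. Kong, Schaefer and Ahmed [9] observed that, with simple recourse, this holds exactly when $T$ is TU, whatever the value of $K$.

Let $T_e$ be row $e$ of $T$, and put $\psi_e(x)=h_e-T_ex$ and $q=\sum_k p^kq^k$. The expected recourse function is

$$\mathcal Q(x)=\sum_e q_e\,\psi_e(x)^+ . \tag{4}$$

We call each summand a *ramp*, and we discard ramps of weight zero. Our programs will be specified by $c$, $\bar x$ and $\mathcal Q$. They can therefore be realized with any number of scenarios and any nonnegative scenario costs with mean $q$.

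A *schedule* is a sequence $J_1,J_2,\dots$ of subsets of $\{1,\dots,n_1\}$. In iteration $\nu$, the L-shaped method [17] finds an optimal solution $(x^\nu,\theta^\nu)$ of the master problem

$$\min\{c^Tx+\theta \;:\; 0\le x\le\bar x,\ \ x_j\in\mathbb Z\ \ (j\in J_\nu),\ \ \theta\ge g(x)\text{ for every earlier cut } g\}. \tag{5}$$

In the first iteration $\theta$ is omitted and $\theta^1=-\infty$. The method stops if $\theta^\nu\ge\mathcal Q(x^\nu)$. Otherwise the subproblem duals supply the cut $g=\sum_e\pi_e\psi_e$. Here $\pi_e=q_e$ if $\psi_e(x^\nu)>0$, $\pi_e=0$ if $\psi_e(x^\nu)<0$, and $\pi_e\in[0,q_e]$ is arbitrary if $\psi_e(x^\nu)=0$.

The *linear master* always uses $J_\nu=\emptyset$, and the *integer master* always uses $J_\nu=\{1,\dots,n_1\}$. We call a run *tie-free* if every master has a unique optimal solution and no $\psi_e$ vanishes at an iterate. Such a run is the same for every exact solver and every rule for choosing among optimal duals, including that of Magnanti and Wong [12].

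Kong et al. [9] compared the two masters experimentally. In their four test classes the linear master needed, on average, roughly 1.1 to 1.7 times as many cuts. They attributed this to the fact that fractional iterates are rarely optimal. This paper asks whether total unimodularity forces any relation between the two iteration counts, or between the counts of the mixed masters that lie between them.

We show that, up to an additive term polynomial in the size of the program, it forces none. Theorem 2 prescribes the number of iterations for all schedules at once. Theorem 4 shows that no polynomial-time rule can always identify the better pure master, even when one is better by an exponential factor. Both results rest on Theorem 1, by which the first few cuts of a TU program can write an arbitrary polytope into the master.

Several lines of work are related. Sun et al. [16] extended the sufficient conditions of [9] to multistage programs. McDaniel and Devine [13] proposed solving linear masters before integer ones, which is one example of a schedule. Birge and Louveaux [3] gave upper bounds on the number of L-shaped iterations. With a linear master the method is Kelley's cutting-plane method [8], for which Nesterov [14, Section 3.3] presents an exponential lower bound. That example is not polyhedral and relies on unfavorable choices among many master solutions. Basu et al. [2] proved separations between branching and cutting planes. We know of no earlier worst-case comparison of integer and linear masters on programs without an integrality gap.

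The idea of making an optimization algorithm carry out a hard computation on an easy instance comes from work on the simplex method by Disser and Skutella [5], Adler et al. [1], and Fearnley and Savani [6]. Two further borrowed ideas are credited where they are used.

Section 2 introduces an abstract cutting process, and Section 3 simulates it with TU stochastic programs. Section 4 uses the simulation to prescribe iteration counts. Section 5 determines the complexity of choosing a master, and Section 6 concludes.

## 2. An Abstraction of the L-shaped Method

It is convenient to work first with a process that has no unimodularity requirement.

**Definition 1** *A* cut system *consists of*

- *a polytope $P=\{v\in\mathbb R^{n_0}_+ : Gv\le b\}$ with $G$ and $b$ integral, together with an integer $\bar v$ such that $P\subseteq[0,\bar v]^{n_0}$;*
- *finitely many affine functions $\varphi_e$ with integer coefficients, called* forms, *each with a rational weight $w_e>0$.*

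*A point $v$ is* regular *if $2v$ and $Gv$ are integral and every $\varphi_e(v)$ is a nonzero integer.*

**Definition 2** *Let $J_1,J_2,\dots$ be subsets of $\{1,\dots,n_0\}$. The* trajectory *$v^1,v^2,\dots$ of a cut system is defined recursively. The point $v^t$ is the lexicographically least $v\in P$ such that $v_j\in\mathbb Z$ for $j\in J_t$ and*

$$\sum_{e:\ \varphi_e(v^{t'})>0} w_e\,\varphi_e(v)\le -1\qquad\text{for all } t'<t. \tag{6}$$

*The trajectory has* length $L$ *if $v^1,\dots,v^L$ exist and are regular, and every form is negative at $v^L$.*

The first proposition is the standard device of imposing a lexicographic order through the costs. We need one cost vector that works for all masters at once.

**Proposition 1** *Suppose $T$ is a $(0,\pm1)$ matrix. From $\mathcal Q$ and $\bar x$ one can compute in polynomial time a vector $c\in(0,1)^{n_1}$ with the following property. Consider any master (5) that has at least one cut, and whose cuts all have the form $\sum_{e\in S}q_e\psi_e$. Its unique optimal solution is the feasible point for which $(\theta,x_1,\dots,x_{n_1})$ is lexicographically least.*

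Proof: Let $D$ be a common denominator of the $q_e$, and put

$$C=\max\Big\{\|\bar x\|_\infty,\ D\big(1+\textstyle\sum_e q_e\big)\Big\},\qquad \Delta=(n_1+1)!\,C^{n_1+1},\qquad \varepsilon=\frac1{3C\Delta^2},\qquad c_j=\varepsilon^j .$$

Fixing the integer variables in all possible ways splits the feasible region into finitely many polyhedra. Let $\mathcal V$ be the set of their vertices. Every feasible point is a convex combination of points of $\mathcal V$ plus a nonnegative multiple of the $\theta$ direction. It therefore suffices to show that the objective orders $\mathcal V$ strictly lexicographically.

After the cuts are multiplied by $D$, all constraints have integer data and coefficients of absolute value at most $C$. By Cramer's rule, coordinates of points of $\mathcal V$ have denominators at most $\Delta$. Suppose two points of $\mathcal V$ first differ in position $j$, where $\theta$ has position $0$. The objective value of the lexicographically larger point exceeds that of the other by at least $\varepsilon^j(\Delta^{-2}-2C\varepsilon)>0$. □

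The second proposition puts a cut system into a normal form.

**Proposition 2** *Given a cut system, one can compute in polynomial time positive integers $m\ge2$, $d$, $N$ and $\kappa_e$, a nonnegative rational $m\times d$ matrix $A$ whose entries sum to at most $1$, and an affine map $v\mapsto\xi(v)\in\mathbb R^d$ with integer coefficients, such that:*

*(i) the map is a bijection from $P$ onto $\{\xi\ge0: A\xi=\mathbf 1\}$, and this set lies in $[0,N]^d$;*

*(ii) the first $n_0$ coordinates of $\xi(v)$ are $v$, and for each form there is a further coordinate $\xi_e(v)=\varphi_e(v)+\kappa_e$;*

*(iii) if $v$ is regular, all coordinates of $\xi(v)$ after the first $n_0$ are integers.*

Proof: Choose $\kappa_e\ge1$ so that $\varphi_e+\kappa_e\ge0$ on $[0,\bar v]^{n_0}$. Let $\xi_1,\dots,\xi_{d-1}$ list the coordinates of $v$, the slacks $b-Gv$, and the values $\varphi_e(v)+\kappa_e$. Put $\xi_d=N-2\sum_{i<d}\xi_i$.

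Write the equations defining the slacks and the $\xi_e$ as an integer system $\hat A\xi=\hat b$, and append the equation $0=0$ twice. Let $m$ be the resulting number of rows. Choose $N\ge\max\{6md,\ 2\|\hat b\|_\infty\}$ large enough that $\xi_d\ge0$ for all $v\in[0,\bar v]^{n_0}$. With $\omega=(2,\dots,2,1)$, the image of $P$ is

$$\{\xi\ge0:\ \hat A\xi=\hat b,\ \ \omega\xi=N\}.$$

Let $\lambda=\max\{1,\max_{r,i}|\hat A_{ri}|\}$, and define the rows of $A$ by

$$a_r=\frac{\hat A_r+\lambda\omega}{\hat b_r+\lambda N}.$$

The entries of the numerator lie in $[0,3\lambda]$ and the denominator is at least $\lambda N/2$. Hence $A\ge0$, and its entries sum to at most $6md/N\le1$.

For an appended row, $a_r\xi=1$ says that $\omega\xi=N$. Given this, each other equation $a_r\xi=1$ is equivalent to $\hat A_r\xi=\hat b_r$. This proves (i). Parts (ii) and (iii) hold by construction. □

## 3. Simulating Cut Systems with Totally Unimodular Stochastic Programs

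Total unimodularity restricts the individual ramps but not their weights, and an optimality cut is a weighted sum of ramps. We exploit this by giving each desired inequality its own trigger variable. The master raises the triggers one at a time, and each time the subproblems return the corresponding inequality.

**Theorem 1** *Given a cut system, one can construct in polynomial time a TU program (1)–(3) and a polynomially bounded integer $\mu$ such that the following hold for every schedule.*

*(a) The first $\mu$ iterations do not depend on the schedule. After them, the linear relaxation of the master has a face that is affinely isomorphic to $P$.*

*(b) If the trajectory of the cut system under the sets $J_{\mu+t}\cap\{1,\dots,n_0\}$, $t\ge1$, has length $L$, then the run is tie-free and stops in iteration $\mu+L+1$.*

Proof: *Construction.* Apply Proposition 2. Put $R=m+1$ and $a_R=-\sum_{r\le m}a_r$, so that $\sum_{r=1}^Ra_r=0$ and $\|a_r\|_1\le1$ for every $r$. Let $U$ be the least multiple of $R$ exceeding $N+m$, and define

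$$Z=mU-1,\qquad H=UZ/R,\qquad \mu=R+2 .$$

For $r\le m$ let $\delta_r=1$ and $U_r=U+1$. Let $\delta_R=-1$ and $U_R=U-m$. Then $\sum_rU_r=RU$.

The first-stage vector is $x=(\xi_1,\dots,\xi_d,\ z_R,\dots,z_1,\ u_1,\dots,u_R)$, in this order. The upper bounds are $N$ for each $\xi_i$, $Z$ for each $z_r$, and $H+1$ for each $u_r$. Let $\mathcal Q=\mathcal Q_0+\sum_{r=1}^R\mathcal Q_r+\mathcal Q_\varphi$, where

$$\mathcal Q_0=\frac1Z\sum_{r=1}^R(u_r-z_r-H)^+, \tag{7}$$

$$\mathcal Q_r=\sum_{i=1}^d|a_{ri}|\,(z_r+\delta_r\xi_i-U_r)^+ +(1-\|a_r\|_1)(z_r-U_r)^+, \tag{8}$$

$$\mathcal Q_\varphi=U\sum_e w_e\,(\xi_e-\kappa_e)^+. \tag{9}$$

All thresholds are integers. If we negate the columns of $z_r$ and $u_r$ for $r\le m$, every row of $T$ has at most one $+1$ and at most one $-1$. Hence $T$ is TU, and so is the program.

Take $c$ from Proposition 1. We analyze the method started at the point $x^1$ with $\xi=0$, $z=0$ and $u=(H+1)\mathbf 1$. At the end of the proof we arrange for the first master to select this point.

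The following sign facts hold throughout the box.

- If $u=0$, all arguments in (7) are negative.
- If $z_r=0$, all arguments in $\mathcal Q_r$ are negative, because $U>N+m$.
- If $z_r=Z$ and $\xi=0$, all arguments in $\mathcal Q_r$ are positive, because $Z>U+1$.
- If $\xi=0$, all arguments in (9) are negative.

Let $g_0$ and $g_r$ be the affine functions obtained from $\mathcal Q_0$ and $\mathcal Q_r$ by replacing each positive part with its argument, and let $g_*=\sum_{r=1}^Rg_r$. Then

$$g_0=\frac1Z\sum_r(u_r-z_r)-U,\qquad g_r=z_r+a_r\xi-U_r,\qquad g_*=\sum_rz_r-RU. \tag{10}$$

*The first $\mu$ iterations.* In each of iterations $2,\dots,\mu$ we find the lexicographic minimum of the linear master. Its $x$ part will be integral, so it is also the solution for every choice of $J_\nu$.

At $x^1$ exactly the arguments in (7) are positive, so the first cut is $g_0$. In iteration 2, minimizing $\theta$ forces $u=0$ and $z=Z\mathbf 1$, and then $\xi=0$. The resulting cut is $g_*$.

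We claim that for $r=1,\dots,R$, iteration $r+2$ has the solution

$$\theta=-U-1,\qquad \xi=0,\qquad u=0,\qquad z_r=Z,\qquad z_j=0\ \ (j\ne r), \tag{11}$$

and hence generates $g_r$. By induction, the cuts present are $g_0,g_*,g_1,\dots,g_{r-1}$. We have $Z+1=mU$ and $Z+R=m(U+1)$. The inequality $(Z+1)\theta\ge Zg_0+g_*$ therefore reads

$$\theta\ge-U-1+\frac1{mU}\sum_ju_j .$$

At $\theta=-U-1$, the cuts $g_0$ and $g_*$ hold if and only if $u=0$ and $\sum_jz_j=Z$. For $j<r$, the cut $g_j$ becomes $z_j+a_j\xi\le0$, which forces $z_j=0$ because $a_j\ge0$. The point (11) meets all of these conditions. It is the lexicographically least point that does, since $\xi,z_R,\dots,z_{r+1}$ precede $z_r$. This proves the claim.

*The face.* After iteration $\mu$, all of $g_1,\dots,g_R$ are present. Summing them gives

$$\theta\ge-U+\frac1R\sum_r z_r .$$

If $\theta=-U$, then $z=0$ and every $g_r$ equals $-U$, so $A\xi=\mathbf 1$. The cut $g_0$ then forces $u=0$. Conversely, if $z=u=0$ and $A\xi=\mathbf 1$, all functions in (10) are at most $-U$. Thus $\theta\ge-U$ is valid, and the face that it defines is

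$$\{(x,\theta):\ x=(\xi(v),0,0),\ \ v\in P,\ \ \theta=-U\}. \tag{12}$$

This proves (a).

*The trajectory.* At a point of (12), all arguments in (7) and (8) are negative, and the arguments in (9) are the numbers $\varphi_e(v)$. If the iterate corresponds to a regular point $v'$, its cut is unique. On the face (12), that cut is the inequality

$$\sum_{e:\ \varphi_e(v')>0}w_e\varphi_e(v)\le-1.$$

Suppose $t\le L$ and iterations $\mu+1,\dots,\mu+t-1$ have produced the points of (12) corresponding to $v^1,\dots,v^{t-1}$. Every feasible point of the next master with $\theta=-U$ then corresponds to a point $v$ that competes in the definition of $v^t$. The point corresponding to $v^t$ itself is feasible, because its additional coordinates are integers by Proposition 2(iii). Since $v$ comes first in $x$, this point is the solution of iteration $\mu+t$.

Up to iteration $\mu+L$ we have $\theta^\nu<0\le\mathcal Q(x^\nu)$, so the method does not stop. All forms are negative at $v^L$, so iteration $\mu+L$ generates the cut $\theta\ge0$. Since $\mathcal Q(0)=0$, the point $(x,\theta)=(0,0)$ satisfies every cut. It is the next solution, all arguments are negative there, and the method stops.

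*The starting point.* Subtract $1$ from the cost of each $u_r$, and add the ramps $(u_r+1)^+$ to $\mathcal Q$. The program remains TU. The cost of each $u_r$ is now negative and all other costs are positive, so $x^1$ is the unique solution of the first master.

The new ramps are positive on the whole box. They therefore add the same function $\sum_r(u_r+1)$ to $\mathcal Q$ and to every cut. In terms of the variable $\theta-\sum_r(u_r+1)$, all later masters and stopping tests are the ones analyzed above, apart from a constant in the objective. □

Kong et al. [9] noted that cuts usually destroy the total unimodularity of the master. Theorem 1 shows that the master can become as hard as a general integer program.

**Corollary 1** *Solving the integer masters that arise on TU programs with simple recourse is NP-hard. This holds already for a master that is reached after polynomially many iterations, all of which can be carried out in polynomial time.*

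Proof: Apply Theorem 1 to a polytope $P\subseteq[0,1]^{n_0}$ with no forms. By Proposition 1, the solution of the integer master in iteration $\mu+1$ lies in the face (12) if and only if $P$ contains an integer point. □

## 4. Comparing Integer, Linear and Mixed Masters

We first build a binary counter whose states are integral even when no integrality is imposed. Its inequalities are modeled on the cover inequalities that describe lexicographically ordered $0$–$1$ vectors, as in Laurent and Sassano [11]. Their right-hand sides are modified so that they can be generated without ties.

Fix $n\ge1$. Let $V=2\cdot n!$ and

$$\beta(k)=V/k+k,\qquad 1\le k\le n .$$

These numbers are integers in $[3,V+1]$. They are nonincreasing in $k$, since $V\ge k(k+1)$ for $k<n$.

For $0\le\tau<2^n$, number the binary digits of $\tau$ from $1$ (least significant) to $n$, and let $S(\tau)$ be the set of positions of its zeros. Define $\eta^\tau\in\mathbb Z^n$ by

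$$\eta^\tau_i=\begin{cases}0 & \text{if } i\in S(\tau),\\ \beta\big(1+|\{j\in S(\tau):j>i\}|\big)&\text{otherwise.}\end{cases}$$

Note that $\eta^\tau_i$ depends only on digits $i,\dots,n$ of $\tau$. We compare vectors $\eta$ lexicographically in the order $\eta_n,\dots,\eta_1$. In this order $\eta^\tau$ increases with $\tau$.

**Proposition 3** *Let $0\le\tau_0\le\tau<2^n$. Then $\eta^\tau$ is the lexicographically least real vector $\eta\in[0,V+1]^n$ that satisfies*

$$\sum_{j\ge i}(V+2)^j\,(\eta_j-\eta_j^{\tau_0})\ge0,\qquad 1\le i\le n, \tag{13}$$

$$\sum_{j\in S(\tau')}\eta_j\ge\beta(|S(\tau')|),\qquad \tau_0\le\tau'<\tau. \tag{14}$$

Proof: The entries of $\eta^\tau$ and $\eta^{\tau_0}$ are digits in base $V+2$, and $\eta^\tau$ is lexicographically at least $\eta^{\tau_0}$. Hence $\eta^\tau$ satisfies (13).

Let $\tau'<\tau$, and let $i$ be the highest position in which they differ. Then $i\notin S(\tau)$, and $S(\tau')$ contains $\{i\}\cup\{j\in S(\tau):j>i\}$. Since $\beta$ is nonincreasing, $\eta_i^\tau\ge\beta(|S(\tau')|)$. Hence $\eta^\tau$ satisfies (14).

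Now let $\eta$ be feasible and agree with $\eta^\tau$ in all positions above $i$. We show that $\eta_i\ge\eta^\tau_i$. This is clear if $i\in S(\tau)$. Otherwise, obtain $\tau'<\tau$ from $\tau$ by setting digit $i$ to $0$ and all lower digits to $1$. Then

$$S(\tau')=\{i\}\cup\{j\in S(\tau):j>i\}.$$

If $\tau'\ge\tau_0$, inequality (14) for $\tau'$ reads $\eta_i\ge\eta_i^\tau$. If instead $\tau'<\tau_0\le\tau$, then $\tau_0$ and $\tau$ agree in digits $i,\dots,n$, and inequality (13) for $i$ reads $\eta_i\ge\eta_i^\tau$. □

**Example 1** *Let $n=2$ and $\tau_0=0$, so that $\beta(1)=5$ and $\beta(2)=4$. The successive values of $(\eta_2,\eta_1)$ are $(0,0)$, $(0,4)$, $(5,0)$ and $(5,5)$. The first three are cut off by $\eta_1+\eta_2\ge4$, $\eta_2\ge5$ and $\eta_1\ge5$, respectively.*

The *pattern* of a set $J$ is the vector $\sigma\in\{0,1\}^\ell$ with $\sigma_l=1$ exactly when $l\in J$. A master can be made to reveal its pattern. Indeed, a variable that is minimized over $[\frac12,1]$ takes the value $1$ if it is declared integer, and $\frac12$ otherwise. We use this to give each pattern a counter of its own.

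**Theorem 2** *Let $F:\{0,1\}^\ell\to\{1,\dots,2^n\}$ be given by a Boolean circuit with output in binary. One can construct in polynomial time a TU program (1)–(3) and a polynomially bounded integer $\mu$ with the following property. For any schedule, let $\nu$ be the least index such that some pattern $\sigma$ occurs $F(\sigma)$ times among $J_{\mu+1},\dots,J_\nu$. Then the run is tie-free and stops in iteration $\nu+1$.*

*In particular, if the same set $J$ is used throughout and its pattern is $\sigma$, the method takes exactly $\mu+1+F(\sigma)$ iterations.*

Proof: By Theorem 1, it suffices to construct a cut system whose trajectory has length $L$, where $L$ is the first step at which some pattern $\sigma$ has been used $F(\sigma)$ times. Put $\tau_0(\sigma)=2^n-F(\sigma)$.

*The polytope.* The variables are, in order, $s_1,\dots,s_\ell$, a list of gate variables, and $\eta_n,\dots,\eta_1$. Write $\hat s_l=2s_l-1$. Impose $0\le\hat s_l\le1$ and $0\le\eta_i\le V+1$.

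From the circuit for $F$, build a circuit of NOT and AND gates that maps $\sigma$ to the binary expansions of the entries of $\eta^{\tau_0(\sigma)}$. Feed it the inputs $\hat s$. Encode a NOT gate with input $\alpha$ and output $\gamma$ by $\gamma=1-\alpha$. Encode an AND gate with inputs $\alpha,\alpha'$ by

$$0\le\gamma\le\alpha,\qquad \gamma\le\alpha',\qquad \gamma\ge\alpha+\alpha'-1.$$

When $\hat s$ is binary, these constraints force all gate variables to their Boolean values, with or without integrality restrictions. Finally impose (13), with each $\eta_j^{\tau_0}$ replaced by the corresponding linear combination of output gates.

*The forms.* Let $M=2\ell(V+1)$. For $1\le i,j\le n$ and $1\le l\le \ell$, take the two forms

$$2-\eta_i-\eta_j-M\hat s_l\qquad\text{and}\qquad 2-\eta_i-\eta_j-M(1-\hat s_l), \tag{15}$$

each with weight $1/(2\ell V)$.

For $\tau_0(\sigma)\le\tau<2^n$, let $v(\sigma,\tau)$ be the point of the polytope with $\hat s=\sigma$ and $\eta=\eta^\tau$. At this point a form in (15) equals $2$ if $i,j\in S(\tau)$ and its $M$-term vanishes. Every other form is a negative integer, because $\beta\ge3$ and $M\ge3$. All coordinates except the $s_l$ are integers, and the $s_l$ are half-integers whose constraint coefficients are even. Thus $v(\sigma,\tau)$ is regular. All forms are negative there if and only if $\tau=2^n-1$.

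Let $\tau<2^n-1$ and $k=|S(\tau)|\ge1$. The inequality (6) generated at $v(\sigma,\tau)$ is

$$2\ell k^2-2\ell k\sum_{j\in S(\tau)}\eta_j-Mk^2\,\|\hat s-\sigma\|_1\le-2\ell V, \tag{16}$$

where $\|\hat s-\sigma\|_1$ is affine on $[0,1]^\ell$. For $\hat s=\sigma$, this says that $\sum_{j\in S(\tau)}\eta_j\ge\beta(k)$. For any other binary $\hat s$ it holds automatically, since the left side is at most $(2\ell-M)k^2\le-2\ell V$.

*The trajectory.* Suppose step $t\le L$ uses the pattern $\sigma$, and that $\sigma$ was used $i$ times before. Then $i<F(\sigma)$. We show by induction on $t$ that

$$v^t=v(\sigma,\ \tau_0(\sigma)+i).$$

Every point that competes in the definition of $v^t$ satisfies $\hat s\ge\sigma$ componentwise. Consider those with $\hat s=\sigma$. Their gate variables are forced, and the inequalities generated under other patterns hold automatically. The remaining linear conditions on $\eta$ are its bounds, (13) and (14), with $\tau_0=\tau_0(\sigma)$ and $\tau=\tau_0+i$. By Proposition 3, their least real solution is $\eta^\tau$. This vector and the gate values are integral, so they satisfy any further restrictions in $J_t$. This completes the induction.

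Finally, $\tau_0(\sigma)+i=2^n-1$ exactly when $i=F(\sigma)-1$, that is, at the $F(\sigma)$-th use of $\sigma$. Hence the trajectory has length $L$. □

**Corollary 2** *For any positive integers $L_0$ and $L_1$ there is a TU program with simple recourse on which the linear master takes exactly $\mu+1+L_0$ iterations and the integer master takes exactly $\mu+1+L_1$. Both runs are tie-free, and both $\mu$ and the encoding length are polynomial in $\log(2L_0L_1)$.*

Proof: Take $\ell=1$, $F(0)=L_0$ and $F(1)=L_1$. □

**Corollary 3** *For each of the following statements, there is a family of TU programs with simple recourse and encoding length polynomial in $n$ for which it holds. All runs are tie-free.*

*(a) The linear master takes polynomially many iterations, and the integer master takes more than $2^n$.*

*(b) The integer master takes polynomially many iterations, and the linear master takes more than $2^n$.*

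*(c) Declaring only $x_1$ integer gives polynomially many iterations, whereas every schedule composed of linear and fully integer masters takes more than $2^n$.*

*(d) Every schedule takes more than $2^n$ iterations.*

Proof: Parts (a) and (b) follow from Corollary 2. For (c), take $\ell=2$, $F(1,0)=1$, and $F=2^n$ elsewhere. For (d), take $F\equiv2^n$. □

Theorem 2 holds for every sequence of sets, so (c) and (d) also cover schedules that are chosen adaptively. Since we may take $K=1$, the same worst cases occur for the multicut method of [3].

## 5. Choosing Between the Two Masters

In Section 4 the better master can be read off from $F$. We now show that in general it cannot be found efficiently.

A *NOR network on $n$ bits* is a Boolean circuit that computes two maps $f_1,f_2$ from $\{0,\dots,2^n-1\}$ to itself. The elements of this set are the *nodes*. Recursively, a node $\gamma$ is *true* if neither $f_1(\gamma)$ nor $f_2(\gamma)$ is a true node smaller than $\gamma$. We use the following form of the EXPTIME-completeness of the succinct circuit value problem.

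**Theorem 3** *(see Ladner [10] and Papadimitriou and Yannakakis [15]) For every language in EXPTIME there is a polynomial-time map from words $w$ to NOR networks on $n\ge|w|$ bits, such that node $2^n-1$ is true if and only if $w$ is not in the language.*

To obtain this form, build the tableau circuit of an exponential-time machine from NOR gates. Number the gates by time, tape cell, and position within a block of constant size. The inputs of a gate then have smaller numbers and can be computed in polynomial time. A node with $f_1(\gamma)=f_2(\gamma)=\gamma$ provides the constant "true".

Greedy selection in lexicographic order can evaluate NOR gates. This idea underlies the P-completeness of the lexicographically first maximal clique and independent set problems; see Cook [4]. The next proposition makes the integer master perform such a selection.

**Proposition 4** *Given a positive integer $L_0$ and a NOR network with set of true nodes $\mathcal T$, one can construct in polynomial time a TU program (1)–(3) and a polynomially bounded $\mu$ with the following property. The linear master takes $\mu+1+L_0$ iterations, the integer master takes $\mu+2+|\mathcal T|$, and both runs are tie-free.*

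Proof: Start from the cut system in the proof of Theorem 2, with $\ell=1$, $F(0)=L_0$ and $F(1)=1$. Let the network have $n$ bits. Append a variable $o\in[0,1]$, followed by $n$ variables in $[0,1]$ for the digits of a node $\gamma$, most significant first.

For $e=(i,j,l,\alpha_1,\alpha_2,\alpha_3)\in\{1,\dots,n\}^3\times\{0,1\}^3$ and binary $(o,\gamma)$, define

$$\chi_e(o,\gamma)=\begin{cases}1&\text{if } o=0\text{ and }(\alpha_1,\alpha_2,\alpha_3)=(\gamma_i,\gamma_j,\gamma_l),\\ -3n^3&\text{if } o=1,\text{ or if }\alpha_1\ne f_1(\gamma)_i,\ \alpha_2\ne f_2(\gamma)_j\text{ and }\alpha_3\ne\gamma_l,\\ -1&\text{otherwise.}\end{cases}$$

The first two cases are disjoint, and a circuit of polynomial size computes their indicators. Append its gate variables and constraints as before. Then $\chi_e$ is an affine function of two gate variables, with integer coefficients. Add the forms $\chi_e-2(1-\hat s_1)$, each with weight $1/(2n^3)$.

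First suppose that no variable is declared integer. When $\hat s_1=0$, all new forms are negative. The trajectory therefore follows the counter of pattern $0$, with $(o,\gamma)=(0,0)$ throughout. Its points are regular and its length is $L_0$.

Now suppose that all variables are integer. Then $\hat s_1=1$. Since $F(1)=1$, the counter is in its last state from the start, and all forms (15) are negative. Only $(o,\gamma)$ and its gates change, and all iterates are regular.

At $(0,\gamma)$, the positive forms are the $n^3$ forms indexed by $(i,j,l,\gamma_i,\gamma_j,\gamma_l)$. Evaluate their sum at another binary point $(o',\gamma')$.

- If $o'=0$ and $\gamma\in\{f_1(\gamma'),f_2(\gamma'),\gamma'\}$, every term is at least $-1$. The weighted sum is at least $-\frac12$, so (6) is violated.
- Otherwise some term equals $-3n^3$ and all terms are at most $1$. The weighted sum is at most $-1$, so (6) holds.

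Thus visiting $\gamma$ removes exactly $\gamma$ and the nodes that have $\gamma$ as an input. No point with $o=1$ is ever removed.

We claim that the true nodes are visited in increasing order. Suppose the visited nodes are exactly the true nodes below some true node $\gamma$. Every smaller node has been removed, because it has been visited or has a smaller true input. No visited node is an input of $\gamma$, because $\gamma$ is true. Hence $(0,\gamma)$ is the next point.

Once all true nodes have been visited, every node has been removed. The next point is $(o,\gamma)=(1,0)$, where all forms are negative. The trajectory has length $|\mathcal T|+1$, and Theorem 1 completes the proof. □

We define the problem MASTER CHOICE as follows: given a TU program (1)–(3), decide whether the linear master takes fewer iterations than the integer master. To make this well defined on all inputs, we take the lexicographically least optimal master solution, and we set $\pi_e=0$ when $\psi_e(x^\nu)=0$.

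**Theorem 4** *MASTER CHOICE is EXPTIME-complete. Moreover, there is a constant $\rho>0$ for which it remains EXPTIME-hard under the following promise: both runs are tie-free, and one count exceeds the other by a factor of at least $2^{\Lambda^\rho}$, where $\Lambda$ is the encoding length.*

Proof: In each iteration except the last, the set $\{e:\psi_e(x^\nu)>0\}$ is new. Otherwise its cut would already force $\theta^\nu\ge\mathcal Q(x^\nu)$. So there are at most exponentially many iterations. Each master can be solved in exponential time, by linear programming or by enumerating the integer points of the box. Hence the problem is in EXPTIME.

For hardness, fix an EXPTIME-complete language. Given a word $w$, take the network on $n$ bits from Theorem 3. Extend it to $3n$ bits by setting $f_1(\gamma)=f_2(\gamma)=2^n-1$ for all $\gamma\ge2^n$. The new nodes are all true if $w$ is in the language, and all false otherwise. Accordingly,

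$$|\mathcal T|\ge2^{3n}-2^n\qquad\text{or}\qquad|\mathcal T|\le2^n .$$

Apply Proposition 4 with $L_0=2^{2n}$. Since $\mu$ is polynomial in $|w|\le n$, we have $\mu+2\le2^n$ for all sufficiently long words. If $w$ is in the language, the integer master then takes at least $2^{n-2}$ times as many iterations as the linear master. If it is not, the linear master takes at least $2^{n-2}$ times as many as the integer master.

The encoding length is polynomial in $|w|$, which gives the stated factor for a suitable $\rho$. The finitely many short words are mapped to fixed instances with the correct answers. □

Since P $\ne$ EXPTIME by the time hierarchy theorem [7], we obtain the following without any complexity assumption.

**Corollary 4** *No polynomial-time algorithm selects, for every TU program with simple recourse, a pure master whose number of iterations is within a polynomial factor of that of the better pure master.*

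## 6. Conclusions

Total unimodularity ensures that the integrality restrictions in the master do not affect the optimal value. We have shown that it gives no control over their effect on the number of single-cut L-shaped iterations. This is so even with simple recourse, with at most two nonzero entries in each row of the technology matrix, and with any number of scenarios. Either pure master can be exponentially better than the other, a mixed master can be exponentially better than both, and identifying the better pure master is EXPTIME-complete. The consistent advantage of the integer master observed in [9] must therefore come from features of those test problems other than total unimodularity.

These are worst-case results about iteration counts, and they do not address running times or stabilized variants of the method. Our programs use general-integer first-stage variables and numbers of exponential magnitude. We do not know whether the same tie-free separations hold when all data are polynomially bounded.

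## References

[1] I. Adler, C. Papadimitriou, and A. Rubinstein. On simplex pivoting rules and complexity theory. In *Integer Programming and Combinatorial Optimization (IPCO 2014)*, pages 13–24. Springer, 2014.

[2] A. Basu, M. Conforti, M. Di Summa, and H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization. arXiv:2003.05023, 2020.

[3] J. R. Birge and F. V. Louveaux. A multicut algorithm for two-stage stochastic linear programs. *European Journal of Operational Research*, 34(3):384–392, 1988.

[4] S. A. Cook. A taxonomy of problems with fast parallel algorithms. *Information and Control*, 64:2–22, 1985.

[5] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. In *Proceedings of the 26th ACM-SIAM Symposium on Discrete Algorithms*, 2015.

[6] J. Fearnley and R. Savani. The complexity of the simplex method. In *Proceedings of the 47th ACM Symposium on Theory of Computing*, 2015. arXiv:1404.0605.

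[7] J. Hartmanis and R. E. Stearns. On the computational complexity of algorithms. *Transactions of the American Mathematical Society*, 117:285–306, 1965.

[8] J. E. Kelley. The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics*, 8(4):703–712, 1960.

[9] N. Kong, A. J. Schaefer, and S. Ahmed. Totally unimodular stochastic programs. *Mathematical Programming*, 138:1–13, 2013. Our citations refer to the 2006 preprint on Optimization Online.

[10] R. E. Ladner. The circuit value problem is log space complete for P. *SIGACT News*, 7(1):18–20, 1975.

[11] M. Laurent and A. Sassano. A characterization of knapsacks with the max-flow–min-cut property. *Operations Research Letters*, 11(2):105–110, 1992.

[12] T. L. Magnanti and R. T. Wong. Accelerating Benders decomposition: Algorithmic enhancement and model selection criteria. *Operations Research*, 29(3):464–484, 1981.

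[13] D. McDaniel and M. Devine. A modified Benders' partitioning algorithm for mixed integer programming. *Management Science*, 24(3):312–319, 1977.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control*, 71(3):181–185, 1986.

[16] R. Sun, O. V. Shylo, and A. J. Schaefer. Totally unimodular multistage stochastic programs. *Operations Research Letters*, 43(1):29–33, 2015.

[17] R. Van Slyke and R. J-B. Wets. L-shaped linear programs with applications to optimal control and stochastic programming. *SIAM Journal on Applied Mathematics*, 17:638–663, 1969.
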